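# Failure of the Symplectic Forward Euler Method at Resonant Time Steps for an Optimally Controlled Ginzburg-Landau Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least cost of steering a Ginzburg-Landau equation with interface width $\delta$ between its stable states is compared with its forward Euler approximation. For a fixed horizon, small $\delta$ and a large terminal penalty, the exact value is at least of order $\delta^{-1/2}$. The discrete value is shown to be at most of order $\delta\log(1/\delta)$ on certain arbitrarily fine meshes. In one dimension such meshes exist for every limiting mesh ratio from the stability limit upwards, for both finite elements and finite differences. For finite differences on the three-dimensional cube, every sufficiently fine mesh with no more time steps than cells per side has this property. In one dimension the method also fails on some meshes which satisfy the classical stability condition. For each $\delta\le0.06$, with a long horizon and a large penalty, it fails even on some meshes for which the scheme is linearly stable at both states. All examples are built from an oscillation whose period is two time steps.

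**Contents**

1. Introduction
2. Preliminaries
3. Oscillating states
4. Time steps beyond the stability limit
5. Time steps within the stability limit

## 1. Introduction

This paper concerns the restriction on the time step in the Symplectic Euler approximation of an optimally controlled Ginzburg-Landau equation. Sandberg [14] proved that the finite element error in the optimal value is $O(\Delta x^2)$. He also proved that the time discretization error is $O(\Delta t)$, uniformly in $\Delta x$. The latter result, Theorem 4.1 in [14], assumes a bound on the gradients of the discrete increments, and holds for $\Delta t\le r(\Delta x)$ with an unspecified function $r$. His computations behave well even for $\Delta t=\Delta x$, because the control offsets the instability of the explicit scheme. One may therefore hope for convergence without any restriction, or at least under the classical stability condition alone. We show that both statements are false.

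Let $\Omega=(0,1)^d$, where $d=1$ as in [14], or $d=3$. The potential $V$ is smooth and even, and equals $\frac14(\varphi^2-1)^2$ on $[-4,4]$. As in [14] it is modified for large arguments. We require that $V''$ is bounded and that $V'>0$ on $(1,\infty)$. For $d\pi^2\delta^2<1$ the energy
$$E(\varphi)=\int_\Omega\Big(\frac\delta2|\nabla\varphi|^2+\delta^{-1}V(\varphi)\Big)dx$$
has two minimizers in $H^1_0(\Omega)$, namely $\varphi_+>0$ and $\varphi_-=-\varphi_+$. The state equation is
$$\varphi_t=\delta\nabla^2\varphi-\delta^{-1}V'(\varphi)+\alpha,\qquad\varphi|_{\partial\Omega}=0,\qquad\varphi(0)=\varphi_+,\tag{1.1}$$
and the optimal value is
$$u=\inf_{\alpha\in L^2(0,T;L^2)}\Big\{\frac12\int_0^T\|\alpha\|^2dt+K\|\varphi(T)-\varphi_-\|^2\Big\}.\tag{1.2}$$
For $d=1$ the running cost is the large deviation action of the equation driven by weak white noise [5]. Its numerical minimization goes back to [4].

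Put $\Delta x=1/M$, $\Delta t=T/N$ and $t_n=n\Delta t$. We treat both spatial discretizations used in [14].

- *Finite elements* (FE), for $d=1$. The space $X$ consists of the continuous piecewise linear functions vanishing at $0$ and $1$. The operator $A$ is given by $(Av,w)=\delta(v_x,w_x)$, and $P$ is the $L^2$ projection onto $X$.
- *Finite differences* (FD). The space $X$ consists of the grid functions vanishing on $\partial\Omega$, with $(v,w)=\Delta x^d\sum vw$. Here $A=-\delta D^2$, where $D^2$ is the standard difference Laplacian, and $P$ is the identity.

Let $Iv\in X$ agree with $v$ at the interior nodes. The discrete problem is
$$\varphi^{n+1}=\varphi^n+\Delta t\big(-A\varphi^n-\delta^{-1}PV'(\varphi^n)+\alpha^n\big),\qquad\varphi^0=I\varphi_+,\tag{1.3}$$
$$\tilde u=\min_{\alpha^n\in X}\Big\{\frac{\Delta t}2\sum_{n=0}^{N-1}\|\alpha^n\|^2+K\|\varphi^N-I\varphi_-\|^2\Big\}.\tag{1.4}$$
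Its optimality system is the Symplectic Forward Euler scheme; see Theorem 4.5 in [14]. Other choices of starting position and target are covered by Remark 3.5. The classical stability condition reads
$$\rho:=\frac{\delta\Delta t}{\Delta x^2}\le\rho_c,\qquad\rho_c=\tfrac12\ \text{(FD)},\quad\rho_c=\tfrac16\ \text{(FE)}.\tag{1.5}$$

Fix $T$, let $\delta$ be small, and let $K\ge(\delta T)^{-1/2}$. Then $u\ge\frac14(\delta T)^{-1/2}$ by Theorem 2.2. The discrete value behaves quite differently.

1. For $d=1$, each eigenvalue of $A$, apart from a bounded number at the ends of the spectrum, gives a time step for which $\tilde u\le C_T\,\delta\log(1/\delta)$. This happens with $\rho$ tending to any limit in $[\rho_c,\infty]$, and for infinitely many meshes with $N=M$ (Theorem 4.2 and Corollary 4.3).
2. For $d=3$ and FD, the same bound holds on *all* sufficiently fine meshes with $N\le M$. In this range no choice of time steps gives convergence (Theorem 4.5).
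3. For $d=1$ and every large $M$, there is a time step satisfying (1.5) for which $\tilde u\le C_T$ (Theorem 5.1).

So the quotient $\tilde u/u$ can be arbitrarily small on arbitrarily fine meshes. A fourth result holds for $d=1$ and every $\delta\le0.06$, when $T$ and $K$ are large. It gives arbitrarily fine meshes on which $u-\tilde u$ is bounded away from zero, although the scheme is linearly stable at both $\varphi_+$ and $\varphi_-$ (Theorem 5.3).

A formal calculation shows the mechanism. For FD with $d=1$ and $\rho=1/2$ the uncontrolled scheme is
$$\varphi_i^{n+1}=\tfrac12(\varphi^n_{i-1}+\varphi^n_{i+1})-\Delta t\,\delta^{-1}V'(\varphi^n_i).$$
Ignore the boundary and put $\varphi_i^n=Y+(-1)^{n+i}Z$. Each of the two values $Y\pm Z$ is driven by the force evaluated at the other one. In the limit $\Delta t\to0$ the quantity
$$V(Y+Z)-V(Y-Z)=2YZ(Y^2+Z^2-1)$$
is therefore conserved. Its zero set contains a chain of orbits
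$$(1,0)\to(0,1)\to(0,0)\to(-1,0),$$
along which an arbitrarily small control moves the state from one well to the other. A similar chain appears whenever $2/\Delta t$ lies at a suitable distance from an eigenvalue of $A$. We call such time steps resonant.

Oscillations of period $2\Delta t$ in explicit schemes are classical. Newell [13] and Stuart [16] derived amplitude equations for them, and Griffiths and Mitchell [6] studied the bifurcating periodic orbits. Stuart [17] analyzed the interaction of high and low wave numbers in the phase plane. Our splitting of the state into a smooth and an alternating part comes from this line of work. High frequency modes are also known to spoil the discrete control of waves [18] and the convergence of attractors [19].

For discrete minimum actions, the results known to us are convergence theorems. See [15, 9, 10] for ordinary differential equations, and [14, 11] for partial differential equations. We know of no earlier example in which the value (1.4) fails to converge. The new ingredients here are the connection from one well to the other, its realization under Dirichlet conditions, and the failure in the linearly stable range.

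We prove only upper bounds for $\tilde u$. We make no claim about implicit schemes, or about mesh ratios which stay below $\rho_c$ by a fixed margin.

*Notation:* We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product in $L^2(\Omega)$ or in $X$, and $|\cdot|_\infty$ for the supremum norm. Constants $C$ are absolute, while $C_T$ and $\delta_0$ depend on $T$ only. The symbols $o(\cdot)$ and $O(\cdot)$ refer to limits in which $\delta$ and $T$ are fixed. We fix a smooth nondecreasing function $\chi$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

*Outline:* Section 2 contains the lower bound for $u$ and the chain of orbits. In Section 3 the discrete value is bounded by two continuous functionals which contain the amplitude of the oscillation as a second unknown. Cheap paths for these functionals are constructed in Sections 4 and 5.

## 2. Preliminaries

The function $\varphi_+$ solves $\delta^2\nabla^2\varphi_++\varphi_+(1-\varphi_+^2)=0$ and satisfies $0<\varphi_+<1$ in $\Omega$. Odd reflection in the faces of $\Omega$ makes it a periodic solution, so it is smooth on $\bar\Omega$. The same applies to the solutions of the uncontrolled parabolic equations below, which all carry zero Dirichlet conditions. We begin with an estimate of the boundary layer, based on Picone's inequality.

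**Lemma 2.1.** *Let $\ell>0$, and let $v\in C^2(\Omega)$ satisfy $0<v\le1$ and $\ell^2\nabla^2v+v(1-v^2)\le0$. Then $\int_\Omega(1-v^2)\,dx\le4d\ell$. In particular,*
$$\int_\Omega(1-\varphi_+^2)\,dx\le4d\delta,\qquad E(\varphi_+)\le2d.\tag{2.1}$$

*Proof.* For $\zeta\in C_c^\infty(\Omega)$, multiplication by $\zeta^2/v$ gives
$$\int(1-v^2)\zeta^2\le\ell^2\int\nabla v\cdot\nabla(\zeta^2/v)\le\ell^2\int|\nabla\zeta|^2.$$
By density we may take $\zeta=\min\{1,\operatorname{dist}(x,\partial\Omega)/\ell\}$ in the outer terms. The set where $\zeta<1$ has measure at most $2d\ell$, which proves the first claim. Testing the equation for $\varphi_+$ with $\varphi_+$ gives $E(\varphi_+)=(4\delta)^{-1}\int(1-\varphi_+^4)$, and (2.1) follows. ∎

The next bound is of a known type. The argument follows Kohn, Otto, Reznikoff and Vanden-Eijnden [12].

**Theorem 2.2.** *If $\delta\le\delta_0$, then $u\ge\frac14\min\{K,(\delta T)^{-1/2}\}$.*

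*Proof.* Let $\varphi$ solve (1.1), and put $S=\frac12\int_0^T\|\alpha\|^2dt$. We have $\alpha=\varphi_t+E'(\varphi)$, where $E'$ is the $L^2$ gradient. Hence $\|\alpha\|^2$ is bounded below both by $4\frac d{dt}E(\varphi)$ and by $\|\varphi_t\|^2+2\frac d{dt}E(\varphi)$. Since $\varphi_+$ minimizes $E$,
$$2\big(E(\varphi(t))-E(\varphi_+)\big)\le S\quad(0\le t\le T),\qquad\int_0^T\|\varphi_t\|^2dt\le2S.\tag{2.2}$$
Let $G$ be the odd function with $G'(r)=\max\{1-r^2,0\}$. Then $G'\le2\sqrt V$, so by (2.1) and (2.2),
$$\int_\Omega\big(G(\varphi_+)-G(\varphi(T))\big)dx\le2\sqrt{\delta T(2d+S/2)}\,\sqrt{2S}\le2\sqrt{\delta T}\,(S+2d).$$
If $\|\varphi(T)-\varphi_-\|>1/2$, the terminal cost exceeds $K/4$. Otherwise, since $G'\le1$ and $G(1)=2/3$, the left side is at least $\frac43-8d\delta-\frac12$. This gives $S\ge\frac14(\delta T)^{-1/2}$ for small $\delta$. ∎

We also need relaxation to $\varphi_+$ at a rate which, in the fast time $s=t/\delta$, is independent of $\delta$.

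**Lemma 2.3.** *There is an absolute constant $b>0$ with the following property. Let $\delta<1/(2\pi)$, let $v_s=\delta^2\nabla^2v+v(1-v^2)$, and let $\theta\varphi_+\le v(0)\le\varphi_+$ for some $\theta\in(0,1]$. Then $0\le\varphi_+-v(s)\le C\theta^{-1}e^{-bs}$.*

*Proof.* Let $H(s)$ be the Dirichlet semigroup generated by $\delta^2\nabla^2$, and put
$$h(x)=\prod_{\nu=1}^d\min\{1,\ x_\nu/\delta,\ (1-x_\nu)/\delta\}.$$

*Step 1.* We show that $h\le C\varphi_+$. Let $Q=x^0+(0,2\pi\delta)^d$ have its closure in $\Omega$, and let $\zeta=\prod_\nu\sin\big((x_\nu-x^0_\nu)/(2\delta)\big)$. The quotient $\varphi_+/\zeta$ attains its minimum $\tau$ at a point of $Q$. At that point
$$0\le\delta^2\nabla^2(\varphi_+-\tau\zeta)=\varphi_+(\varphi_+^2-1+d/4),$$
so $\tau\ge\varphi_+\ge1/2$. Thus $\varphi_+\ge\zeta/2$ in $Q$. By continuity this holds also when $Q$ touches $\partial\Omega$. Given $x$, choose $Q\subset\Omega$ with center as close to $x$ as possible. Then $\zeta(x)\ge\pi^{-d}h(x)$.

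*Step 2.* Let $1\le s\le2$. The function $H(s)1$ is a product of one-dimensional solutions, and comparison with the half line gives $H(s)1\le h$. Since $\delta^2\nabla^2\varphi_+\ge-\varphi_+$, we also have $H(s)\varphi_+\ge e^{-s}\varphi_+$. Hölder's inequality gives $(H\varphi_+)^3\le(H\varphi_+^3)(H1)^2$. With Step 1 this yields $H(s)\varphi_+^3\ge\varphi_+/C$.

*Step 3.* By comparison we may assume that $v(0)=\theta\varphi_+$. Then $\hat v=v_s$ solves
$$\hat v_s=\delta^2\nabla^2\hat v+(1-3v^2)\hat v,\qquad\hat v(0)=\theta(1-\theta^2)\varphi_+^3.$$
Hence $\hat v(s)\ge e^{-2s}H(s)\hat v(0)\ge0$. By Step 2, $v(s)\ge\theta'\varphi_+$ for $s\ge2$, where $\theta'=\theta+b_0\theta(1-\theta)$ and $b_0\in(0,1)$ is absolute. Since $1/\theta'-1\le(1/\theta-1)/(1+b_0)$, iteration proves the lemma. ∎

The oscillating states will be governed by the planar system
$$Y'=Y(1-Y^2-3Z^2),\qquad Z'=Z(3Y^2+\kappa Z^2-c).\tag{2.3}$$
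Here $\kappa\in[1,6]$ will be the fourth moment of the oscillating profile, and $c$ will be determined by the time step. We choose
$$c=\frac{4\kappa}{3+\kappa},\qquad\text{and put}\qquad\bar\mu(\kappa)=\frac{1-c}\delta=-\frac{3(\kappa-1)}{(3+\kappa)\delta}.\tag{2.4}$$

**Lemma 2.4.** *There are functions $Y(s,L)$ and $Z(s,L)$, smooth on $\mathbb R\times[1,\infty)$ and bounded by $1$ in modulus, with the following properties.*

(a) *$(Y,Z)=(1,0)$ for $s\le0$, and $(Y,Z)=(-1,0)$ for $s\ge12L$.*

(b) *$Y$ is nonnegative and nonincreasing in $s$ for $s\le4L$, and $YZ=0$ for $s\ge4L$.*

(c) *The residuals $r_1=Y_s-Y(1-Y^2-3Z^2)$ and $r_2=Z_s-Z(3Y^2+\kappa Z^2-c)$ satisfy $|r_1|+|r_2|\le Ce^{-L/3}$.*

(d) *The first and second derivatives of $Y$ and $Z$ with respect to $L$ are bounded by $C$.*

*Proof.* Put $Z_*=2/\sqrt{3+\kappa}\le1$. The choice (2.4) gives
$$\kappa Z_*^2=c,\qquad\gamma:=3-c=3Z_*^2-1\in[\tfrac13,2].$$
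The function $\sigma(s)=(1+e^{-2s})^{-1/2}$ satisfies $\sigma'=\sigma(1-\sigma^2)$ and $\sigma(s)^2+\sigma(-s)^2=1$. Substitution then shows that
$$\big(\sigma(-\gamma s),\,Z_*\sigma(\gamma s)\big),\qquad\big(0,\,Z_*\sigma(-cs)\big),\qquad\big(-\sigma(s),\,0\big)\tag{2.5}$$
solve (2.3). These orbits form the chain $(1,0)\to(0,Z_*)\to(0,0)\to(-1,0)$.

For $\eta\in[\frac13,3]$ define
$$F_\eta(s)=\chi(s+2L)\Big[1-\big(1-\chi(s-L)\big)\big(1-\sigma(\eta s)\big)\Big].$$
This function is nondecreasing, equals $0$ for $s\le-2L$, and equals $1$ for $s\ge2L$. It agrees with $\sigma(\eta s)$ for $|s|\le L$, and differs from it by at most $Ce^{-L/3}$ in $C^1(\mathbb R)$. Put
$$Y=F_\gamma(2L-s)-F_1(s-10L),\qquad Z=Z_*F_\gamma(s-2L)\,F_c(6L-s).$$
On $(-\infty,4L]$, $[4L,8L]$ and $[8L,\infty)$ this pair is within $Ce^{-L/3}$ in $C^1$ of a translate of the first, second and third orbit in (2.5), respectively. This proves (c). Properties (a) and (b) are read off from the formulas, and (d) holds because $\sigma$ and $\chi$ have bounded derivatives. ∎

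## 3. Oscillating states

In this section $\delta$ and $T$ are fixed, and we consider a sequence of meshes with $M,N\to\infty$. For elements of $X$, the symbol $o(1)$ means that the norm tends to zero, uniformly in time. If $y$ is smooth and vanishes on $\partial\Omega$, then
$$AIy=-\delta I\nabla^2y+o(1),\qquad P\big((Iy)^3\big)=I(y^3)+o(1).\tag{3.1}$$
For FD this is Taylor's formula. For FE it follows from $AIy=-\delta Py_{xx}$, since $Ih$ and $Ph$ tend to $h$ in $L^2$ for continuous $h$.

Given $p,q:[0,T]\to X$ with $|p|_\infty+|q|_\infty\le4$, consider the path
$$\varphi^n=p(t_n)+(-1)^nq(t_n).\tag{3.2}$$
It satisfies the recursion in (1.3) with $\alpha^n=f^n-(-1)^ng^n$, where
$$\begin{aligned}f^n&=\partial p+Ap+\delta^{-1}P(p^3+3pq^2-p),\\ g^n&=\partial q-(A-2/\Delta t)q-\delta^{-1}P(q^3+3p^2q-q).\end{aligned}\tag{3.3}$$
Here $\partial$ is the forward difference quotient, and all terms are evaluated at $t_n$. Suppose that $\tilde f,\tilde g:[0,T]\to X$ are bounded and Lipschitz, uniformly in the mesh. Pairing consecutive terms removes the alternating cross term, so
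$$\Delta t\sum_{n<N}\|\tilde f(t_n)-(-1)^n\tilde g(t_n)\|^2=\int_0^T\big(\|\tilde f\|^2+\|\tilde g\|^2\big)dt+o(1).\tag{3.4}$$

The limits will be described by a mean state $y(t,x)$ and an amplitude, which is either a scalar $a(t)$ or a field $w(t,x)$. We call such a pair *admissible* if:

- both functions are smooth and bounded by $1$ in modulus, and $y$ and $w$ vanish on $\partial\Omega$;
- $y(0)=\varphi_+$ and $y(T)=\varphi_-$, and the amplitude vanishes at $t=0$ and $t=T$.

All discrete paths below end exactly at $I\varphi_-$. Our upper bounds for $\tilde u$ therefore hold for all $K$ at once.

We first let a single eigenvector oscillate. By a sine polynomial we mean a finite combination of the functions $\prod_\nu\sin(\pi l_\nu x_\nu)$, $l\in\mathbb N^d$.

**Definition 3.1.** A sequence of eigenvectors, $A\psi=k\psi$ with $\|\psi\|=1$ and $|\psi|_\infty\le\sqrt8$, is *isolated with moment $\kappa$* if the following holds. For all sine polynomials $\xi,\eta$ there are $z_1,z_2,z_3\in X$, tending to zero in the supremum norm, such that
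$$\begin{aligned}P(I\xi\,\psi^2)&=I\xi+Az_1,\\ P(I\xi\,I\eta\,\psi)&=\Big(\int_\Omega\xi\eta\,dx\Big)\psi+(A-k)z_2+o(1),\\ P(\psi^3)&=\kappa\psi+(A-k)z_3+o(1).\end{aligned}\tag{3.5}$$

**Theorem 3.2.** *Let $\psi$ be isolated with moment $\kappa$, and let $k-2/\Delta t\to\mu\in\mathbb R$. For every admissible pair $(y,a)$,*
$$\limsup\tilde u\le J_1(y,a):=\frac12\int_0^T\big(\|f\|^2+g^2\big)dt,$$
*where*
$$\begin{aligned}f&=y_t-\delta\nabla^2y+\delta^{-1}y(y^2+3a^2-1),\\ g&=a'-\mu a-\delta^{-1}a(3\|y\|^2+\kappa a^2-1).\end{aligned}\tag{3.6}$$

*Proof.* Let $\epsilon>0$. A Fejér mean of the odd extension of $y$ gives a sine polynomial $y^\epsilon(t)$, with smooth coefficients, such that $|y-y^\epsilon|_\infty\le\epsilon$. Apply (3.5) to its finitely many basis functions and take linear combinations. This gives $z_1(t)$, $z_2(t)$ and $z_3$ for $\xi=\eta=y^\epsilon(t)$. They tend to zero uniformly, together with their time derivatives. Put
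$$p=Iy-3\delta^{-1}a^2z_1,\qquad q=a\psi-\delta^{-1}(3az_2+a^3z_3).$$
The path (3.2) runs from $I\varphi_+$ to $I\varphi_-$, and $|p|_\infty+|q|_\infty\le1+\sqrt8+o(1)<4$.

The correctors $z_i$ contribute $o(1)$ to the difference quotients and to the polynomial terms in (3.3). The remaining terms are
$$Ap=AIy-3\delta^{-1}a^2Az_1,$$
$$(A-2/\Delta t)q=\mu a\psi-\delta^{-1}(A-k)(3az_2+a^3z_3)+o(1).$$
The corrector terms here cancel those which (3.5) produces in the polynomial terms. With (3.1) we obtain
$$f^n=If(t_n)+O(\epsilon)+o(1),\qquad g^n=g(t_n)\psi+O(\epsilon)+o(1),$$
where the terms $O(\epsilon)$ are uniform in the mesh. Use (3.4) and let $\epsilon\to0$. ∎

Now let $d=1$. The orthonormal eigenvectors $\psi_j$, $1\le j<M$, are multiples of $I\sin(\pi jx)$. With $\theta_j=\pi j/M$ the eigenvalues are $k_j=\delta M^2\lambda(\theta_j)$, where
$$\lambda(\theta)=2(1-\cos\theta)\ \ \text{(FD)},\qquad\lambda(\theta)=\frac{6(1-\cos\theta)}{2+\cos\theta}\ \ \text{(FE)}.\tag{3.7}$$
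The squared normalizing factors are $2$ and $6/(2+\cos\theta_j)$, respectively. Hence $|\psi_j|_\infty\le\sqrt6$, and $\kappa_j:=\|\psi_j^2\|^2$ lies in $[1,6]$.

**Lemma 3.3.** *If $\min\{j,M-j\}\to\infty$ and $\kappa_j\to\kappa$, then $\psi_j$ is isolated with moment $\kappa$.*

*Proof.* *Step 1.* Write $j_*=\min\{j,M-j\}$. In both cases $\lambda'(\theta)\ge2\sin\theta$ on $[0,\pi]$. Therefore $k_l\ge4\delta l^2$ and
$$|k_l-k_j|\ge4\delta M^2\sin\frac{\pi(l+j)}{2M}\,\sin\frac{\pi|l-j|}{2M}\ge4\delta j_*|l-j|.\tag{3.8}$$

*Step 2.* For FD the nodal values of $\psi_j^2$ are $1-\cos(2i\theta_j)$. For FE its mean over the cell $[i\Delta x,(i+1)\Delta x]$ is
$$1-\frac{1+2\cos\theta_j}{2+\cos\theta_j}\cos\big((2i+1)\theta_j\big).$$
Sums of these cosines over consecutive $i$ are bounded by $1/\sin\theta_j\le M/(2j_*)$. Summation by parts gives
$$(\zeta,\psi_j^2)\to\int_0^1\zeta\,dx\qquad\text{for }\zeta\in C^1[0,1].\tag{3.9}$$

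*Step 3.* The sequence $h=P(I\xi\,\psi_j^2)-I\xi$ is bounded in $X$. By (3.9), $(h,\psi_l)\to0$ for each fixed $l$. Thus $z_1=A^{-1}h$ satisfies
$$|z_1|_\infty\le\sqrt6\sum_l\frac{|(h,\psi_l)|}{4\delta l^2}\to0.$$
Next, any $h\in X$ can be written as
$$h=(h,\psi_j)\psi_j+(A-k_j)z,\qquad z=\sum_{l\ne j}\frac{(h,\psi_l)}{k_l-k_j}\psi_l.$$
By (3.8) and the Cauchy-Schwarz inequality, $|z|_\infty\le C\|h\|/(\delta j_*)$. Apply this to $P(I\xi\,I\eta\,\psi_j)$ and to $P(\psi_j^3)$. The coefficients $(h,\psi_j)$ tend to $\int\xi\eta$ and to $\kappa$, respectively. ∎

At the top of the spectrum the eigenvalues are not widely separated, and the amplitude becomes a field. Put
$$k_*=\delta M^2\lambda(\pi),\qquad(m,\kappa)=(1,1)\ \ \text{(FD)},\qquad(m,\kappa)=(9,\tfrac95)\ \ \text{(FE)}.\tag{3.10}$$
Condition (1.5) says that $k_*\le2/\Delta t$.

**Theorem 3.4.** *Let $d=1$, let $m$ and $\kappa$ be given by (3.10), and let $k_*-2/\Delta t\to\mu\in\mathbb R$. For every admissible pair $(y,w)$,*
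$$\limsup\tilde u\le J_2(y,w):=\frac12\int_0^T\big(\|f\|^2+\|g\|^2\big)dt,$$
*where*
$$\begin{aligned}f&=y_t-\delta y_{xx}+\delta^{-1}y(y^2+3w^2-1),\\ g&=w_t-m\delta w_{xx}-\mu w-\delta^{-1}w(3y^2+\kappa w^2-1).\end{aligned}\tag{3.11}$$

*Proof.* Let $Rw\in X$ have the values $(-1)^iw(x_i)$ for FD, and $\sqrt3(-1)^iw(x_i)$ for FE, at the interior nodes $x_i$. Then $\|Rw\|\to\|w\|$ for continuous $w$. We claim that
$$\begin{aligned}(k_*-A)Rw&=-m\delta R(w_{xx})+o(1),& P\big(Iy\,(Rw)^2\big)&=I(yw^2)+o(1),\\ P\big((Iy)^2Rw\big)&=R(y^2w)+o(1),& P\big((Rw)^3\big)&=\kappa R(w^3)+o(1).\end{aligned}\tag{3.12}$$
Granting this, take $p=Iy$ and $q=Rw$ in (3.3). Then $f^n=If(t_n)+o(1)$ and $g^n=Rg(t_n)+o(1)$, and (3.4) proves the theorem.

With $\Sigma=\operatorname{diag}((-1)^i)$ we have $\Sigma D^2\Sigma=-4M^2-D^2$. For FD this gives $\Sigma(k_*-A)\Sigma=-\delta D^2$, and hence the first relation in (3.12). The other three are exact.

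For FE we have $A=-\delta B^{-1}D^2$ in nodal coordinates, where $B=1+\Delta x^2D^2/6$ is the mass matrix. A direct calculation gives
$$\Sigma B(k_*-A)\Sigma=-3\delta D^2.\tag{3.13}$$
For continuous $h$ we have $BIh=Ih+o(1)$ and $BRh=\frac13Rh+o(1)$. Since $\|B^{-1}\|\le3$,
$$B^{-1}Ih=Ih+o(1),\qquad B^{-1}Rh=3Rh+o(1).\tag{3.14}$$
The first relation in (3.12) follows, with $m=9$.

The nodal vector of $Ph$ is $B^{-1}$ applied to the vector with entries $(h,v^i)/\Delta x$, where $v^i$ are the hat functions. At $x=x_i\pm\tau\Delta x$, $0\le\tau\le1$, we have
$$v^i=1-\tau,\qquad Iy=y(x_i)+O(\Delta x),\qquad Rw=\sqrt3(-1)^iw(x_i)(1-2\tau)+O(\Delta x).$$
The integral $2\int_0^1(1-2\tau)^l(1-\tau)\,d\tau$ equals $\frac13,\frac13,\frac15$ for $l=1,2,3$. Together with (3.14) this gives the other three relations, with $\kappa=9/5$. ∎

**Remark 3.5.** Theorems 3.2 and 3.4 remain true if the target is changed by $o(1)$ and the starting position by some $e\in X$ with $\|e\|=O(\Delta x^2)$. Indeed, keep $\varphi^1,\dots,\varphi^N$ fixed. Then only $\alpha^0$ changes, by $O((\Delta t^{-1}+\Delta x^{-2})\|e\|)=O(1)$, so the running cost changes by $O(\Delta t)$. The results below therefore also cover the target $\varphi_-$ and the Galerkin equilibrium near $\varphi_+$, as used in Section 4 of [14]. The required fineness of the mesh may then depend on $K$.

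## 4. Time steps beyond the stability limit

We now transfer the chain in Lemma 2.4 to the functional $J_1$. The Dirichlet condition is handled by writing the mean state as the product of $Y$ and a profile which solves a parabolic equation of its own.

**Lemma 4.1.** *Let $\delta\le\delta_0$, $\kappa\in[1,6]$ and $\mu\in\mathbb R$. There is an admissible pair $(y,a)$ with*
$$J_1(y,a)\le C\big(1+|\mu-\bar\mu(\kappa)|^2\big)\,\delta\log(1/\delta).$$

*Proof.* *Step 1.* Use the time $s=t/\delta$, and take $Y,Z$ from Lemma 2.4 with $L=3\log(1/\delta)$. Then $|r_1|+|r_2|\le C\delta$. For small $\delta$ we also have $T/\delta\ge24L+2$. Let $v$ solve
$$v_s=\delta^2\nabla^2v+Y^2v(1-v^2),\qquad v(0)=\varphi_+.$$
By comparison, $e^{-s}\varphi_+\le v\le\varphi_+$. Put $y=Yv$ and $a=Z$. Substitution in (3.6) gives the identities
$$\delta f=v\,r_1,\qquad\delta g=r_2+3ZY^2(1-\|v\|^2)-\delta\big(\mu-\bar\mu(\kappa)\big)Z.\tag{4.1}$$
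Both expressions vanish for $s\ge12L$.

*Step 2.* The middle term in $\delta g$ vanishes for $s\ge4L$. The derivative $\hat v=v_s$ satisfies $\hat v(0)=0$ and
$$\hat v_s=\delta^2\nabla^2\hat v+Y^2(1-3v^2)\hat v+(Y^2)_s\,v(1-v^2).$$
Since $(Y^2)_s\le0$ on $[0,4L]$, the maximum principle gives $v_s\le0$ there. Where $Y>0$ we may thus apply Lemma 2.1 with $\ell=\delta/Y$, and obtain $Y^2(1-\|v\|^2)\le4d\delta$. By (4.1),
$$|f|+|g|\le C\big(1+|\mu-\bar\mu(\kappa)|\big)\qquad\text{for }0\le t\le12L\delta.$$
This gives the stated bound on the cost.

*Step 3.* It remains to correct the end point. For $s\ge12L$ we have $Y=-1$, so Lemma 2.3 applies with $\theta=e^{-12L}=\delta^{-36}$. On the interval $T/\delta-1\le s\le T/\delta$ it gives
$$0\le\varphi_+-v\le C\delta^{-36}e^{-bT/(2\delta)}\le\delta,$$
when $\delta$ is small. On this interval replace $y=-v$ by
$$y=-v-\chi(s+1-T/\delta)(\varphi_+-v).$$
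This is a convex combination of two uncontrolled solutions, so $|\delta f|\le C|\varphi_+-v|\le C\delta$. The extra cost is at most $C\delta$, and the pair is now admissible. ∎

**Theorem 4.2.** *Let $d=1$ and $\delta\le\delta_0$, and consider FE or FD. There is $j_0=j_0(\delta,T)$ such that if $j_0\le j\le M-j_0$ and*
$$\Big|k_j-\bar\mu(\kappa_j)-\frac2{\Delta t}\Big|\le\frac2T,\tag{4.2}$$
*then, for every $K$,*
$$\tilde u\le C_T\,\delta\log(1/\delta).\tag{4.3}$$

*Proof.* Take $C_T=2C(1+4T^{-2})$, with $C$ from Lemma 4.1. Suppose that no $j_0$ exists. Then there is a sequence with $\min\{j,M-j\}\to\infty$ which satisfies (4.2) and violates (4.3). Since $k_j\ge4\delta j^2$, we have $N\to\infty$. Along a subsequence $\kappa_j\to\kappa\in[1,6]$ and $k_j-2/\Delta t\to\mu$, where $|\mu-\bar\mu(\kappa)|\le2/T$. Lemma 3.3, Theorem 3.2 and Lemma 4.1 now give a contradiction. ∎

The numbers $2/\Delta t=2N/T$ have spacing $2/T$. Hence for every pair $(M,j)$ in the theorem there is an $N$ which satisfies (4.2).

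**Corollary 4.3.** *Let $d=1$ and $\delta\le\delta_0$, and consider FE or FD.*

(a) *For every $\rho_\infty\in[\rho_c,\infty]$ there are meshes with $M,N\to\infty$ and $\rho\to\rho_\infty$ on which (4.3) holds.*

(b) *For all large $j$, the bound (4.3) holds when $N=M$ is a nearest integer to*
$$\frac T2\Big(\delta\pi^2j^2+\frac1{3\delta}\mp\frac1{3\delta T^2}\Big),$$
*with the upper sign for FD and the lower sign for FE.*

**Remark 4.4.** For FD with $T=1$, the meshes in (b) are those with $\Delta t=\Delta x$ and $M$ nearest to $\delta\pi^2j^2/2$. Meshes with $\Delta t=\Delta x$ are used in Section 5 of [14]. The values reported there come from Newton iterations on the optimality system, which need not find the global minimum. We have not computed $\delta_0$, and do not claim that the corollary covers the parameters of those experiments.

*Proof.* (a) By (4.2), $\rho=(2+o(1))/\lambda(\theta_j)$. The function $\lambda$ maps $[0,\pi]$ onto $[0,2/\rho_c]$. Choose $j=j(M)$ with $\min\{j,M-j\}\to\infty$ and $\lambda(\theta_j)\to2/\rho_\infty$.

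(b) Here $\theta_j\to0$ and $\lambda(\theta)=\theta^2\mp\theta^4/12+O(\theta^6)$. Hence
$$k_j=\delta\pi^2j^2\mp\frac1{3\delta T^2}+o(1).$$
Moreover $\psi_j-\sqrt2\sin(\pi jx)\to0$ uniformly, so $\kappa_j\to3/2$ and $\bar\mu(\kappa_j)\to-1/(3\delta)$. The left side of (4.2) is therefore at most $1/T+o(1)$. ∎

In one dimension the meshes in (b) are sparse, because the gaps in the spectrum grow. In three dimensions the resonances cannot be avoided. We use Duke's theorem [2], in the form for general $n$ given in [3]. It implies that, as $n\to\infty$ through integers $n\equiv1\pmod4$, the sets
$$\{j/\sqrt n:\ j\in\mathbb Z^3,\ |j|^2=n\}$$
become uniformly distributed on the unit sphere.

**Theorem 4.5.** *Let $d=3$ and $\delta\le\delta_0$, and consider FD. There is $N_0=N_0(\delta,T)$ such that $\tilde u\le C\delta\log(1/\delta)$ for all $M\ge N\ge N_0$ and all $K$.*

*Proof.* As in Theorem 4.2, it suffices to consider a sequence of meshes with $M\ge N\to\infty$, and to bound $\limsup\tilde u$ along a subsequence. The grid functions $\psi_l=\sqrt8\prod_\nu\sin(\pi l_\nu x_\nu)$, $1\le l_\nu<M$, are orthonormal eigenvectors of $A$. For $|l|^2=O(N)$ their eigenvalues satisfy
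$$k_l=\delta\pi^2|l|^2-\frac{\delta\pi^4}{12M^2}\sum_\nu l_\nu^4+o(1)=\delta\pi^2|l|^2+O(1).\tag{4.4}$$

*Step 1.* We select a resonant eigenvector. Put $\kappa=27/8$ and $\omega=(1,\sqrt2,\sqrt3)/\sqrt6$. Choose $n\equiv1\pmod4$ with
$$\Big|\delta\pi^2n-\frac{2N}T-\bar\mu(\kappa)-\frac{N^2}{3\delta T^2M^2}\sum_\nu\omega_\nu^4\Big|\le2\pi^2\delta.$$
Then $n=2N/(\delta\pi^2T)+O(1)$. By Duke's theorem there are $j\in\mathbb Z^3$ with $|j|^2=n$ and $j/|j|\to\omega$. By (4.4), along a subsequence $k_j-2/\Delta t\to\mu$, where $|\mu-\bar\mu(\kappa)|\le2\pi^2\delta\le1$.

*Step 2.* We show that $\psi_j$ is isolated with moment $\kappa$. Let $\xi,\eta$ be sine polynomials. Each of the following three functions is a combination of a fixed number of eigenvectors $\psi_l$ with $|l|^2=O(N)$, and the coefficients are bounded.

- In $\xi(\psi_j^2-1)$ every index has some component $l_\nu=2j_\nu+O(1)$, because $\psi_j^2=\prod_\nu(1-\cos2\pi j_\nu x_\nu)$. Hence $k_l\to\infty$.
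- The product $\xi\eta$ is a cosine polynomial with constant term $\int\xi\eta$. In $(\xi\eta-\int\xi\eta)\psi_j$ the indices are therefore $l=j+e$, with $e\ne0$ in a fixed finite subset of $\mathbb Z^3$. By (4.4), $k_l-k_j=2\delta\pi^2j\cdot e+O(1)$. Since $\omega\cdot e\ne0$, we get $|k_l-k_j|\to\infty$.
- We have $(\sqrt2\sin\theta)^3=\frac32\sqrt2\sin\theta-\frac12\sqrt2\sin3\theta$. In $\psi_j^3-\kappa\psi_j$ every index is therefore obtained from $j$ by tripling at least one component. Hence $k_l-k_j\to\infty$.

Divide the coefficients by $k_l$ in the first case, and by $k_l-k_j$ in the other two. This gives the correctors in (3.5). Theorem 3.2 and Lemma 4.1 complete the proof. ∎

## 5. Time steps within the stability limit

In this section $d=1$, and $m$ and $\kappa$ are given by (3.10). Thus $\bar\mu(\kappa)=0$ for FD and $\bar\mu(\kappa)=-1/(2\delta)$ for FE. Neither number is positive, so the chain in Lemma 2.4 is available under condition (1.5). The amplitude must now vanish at the boundary. To limit the cost of this, we traverse the chain quickly near the boundary and slowly far from it.

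**Theorem 5.1.** *Let $\delta\le\delta_0$, and let*
$$N=\lceil2\delta TM^2\rceil\ \ \text{(FD)},\qquad N=\Big\lceil6\delta TM^2+\frac T{4\delta}\Big\rceil\ \ \text{(FE)}.$$
*Then (1.5) holds, and $\tilde u\le C_T$ for all $K$ and all $M\ge M_0(\delta,T)$.*

**Remark 5.2.** On these meshes $\|1-\Delta tA\|\le1$. The discrete state is thus a Lipschitz function of the data and the control, uniformly in the mesh. Nevertheless $\tilde u\not\to u$ when $\delta$ is small and $K\ge(\delta T)^{-1/2}$, by Theorem 2.2. The semidiscrete values do converge to $u$, by [14]. For these parameters, any function $r$ for which the conclusion of Theorem 4.1 in [14] holds must therefore satisfy $r(\Delta x)<\Delta x^2/(6\delta)$ for all small $\Delta x$.

*Proof.* The choice of $N$ gives $\bar\mu(\kappa)-2/T\le k_*-2/\Delta t\le\bar\mu(\kappa)\le0$. We pass to subsequences and use Theorem 3.4. It is then enough to find an admissible pair with $J_2\le C_T$ whenever $|\mu-\bar\mu(\kappa)|\le2/T$.

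*Step 1.* Use the variables $s=t/\delta$ and $\xi=x/\delta\in[0,1/\delta]$, with primes denoting derivatives in $\xi$. Let $\xi_*=\min\{\xi,1/\delta-\xi\}$ and
$$L(\xi)=\big(1+\xi(1-\delta\xi)\big)^{1/2}.$$
Then
$$1+\xi_*/2\le L^2\le1+\xi_*,\qquad\delta\le L^{-2},\qquad|L'|\le L^{-1},\qquad|L''|\le2L^{-3}.\tag{5.1}$$
The function $\varphi_+$ is concave and symmetric, and $\int(1-\varphi_+^2)\,d\xi\le4$ by (2.1). Monotonicity on each half of the interval gives $\xi_*(1-\varphi_+^2)\le2$. Concavity gives $\xi_*|\varphi_+'|\le1$, and integration of the equation for $\varphi_+$ gives $|\varphi_+'|\le2$. Thus
$$(1-\varphi_+^2)+|\varphi_+'|+|\varphi_+''|\le CL^{-2}.\tag{5.2}$$

*Step 2.* With $Y,Z$ from Lemma 2.4, put
$$y=\varphi_+\,Y(s,L(\xi)),\qquad w=\varphi_+\,Z(s,L(\xi)).$$
This pair is admissible when $12\delta^{-1/2}\le T/\delta$. Substitution in (3.11) gives
$$\begin{aligned}\delta f&=\varphi_+r_1-y''-y(1-\varphi_+^2)(Y^2+3Z^2),\\ \delta g&=\varphi_+r_2-mw''+w(1-\varphi_+^2)(3Y^2+\kappa Z^2)-\delta\big(\mu-\bar\mu(\kappa)\big)w.\end{aligned}$$
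Here
$$y''=\varphi_+''Y+2\varphi_+'L'Y_L+\varphi_+\big(L''Y_L+(L')^2Y_{LL}\big),$$
and similarly for $w''$. By (5.1), (5.2) and Lemma 2.4, $|\delta f|+|\delta g|\le C_TL^{-2}$.

In the open set where $s>12L(\xi)$ we have $(y,w)=(\varphi_-,0)$, so $f=g=0$ there. Consequently
$$J_2=\frac12\iint\big((\delta f)^2+(\delta g)^2\big)\,ds\,d\xi\le C_T\int_0^{1/\delta}L^{-3}d\xi\le2C_T\int_0^\infty(1+\xi/2)^{-3/2}d\xi.$$
The last integral is finite. ∎

The chain used so far starts from a numerical instability of $\varphi_+$. One might expect the error to disappear once the time step is short enough to remove this instability. The last theorem shows that it does not. The range of $\delta$ includes both values used in the computations of [14].

**Theorem 5.3.** *Let $0<\delta\le0.06$, and consider FE or FD. There are $\mu_1<\mu_2<0$ and $\beta,T_0,K_0>0$, depending only on $\delta$ and the choice of method, with the following property. Let $T\ge T_0$ and $K\ge K_0$. For every sufficiently large $M$ there are $N$ with*
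$$\mu_1\le k_*-2/\Delta t\le\mu_2,\tag{5.3}$$
*and for all of them:*

(a) *condition (1.5) holds, and the linearization of the uncontrolled scheme at $I\varphi_\pm$ has all its eigenvalues in $(-1,1)$;*

(b) *$\tilde u\le u-\beta$.*

*Proof.* We use the following known facts about the uncontrolled equation on $(0,1)$; see [1], [7, Section 5.3] and [8].

- There are finitely many equilibria, and every solution converges in $H^1_0$ to one of them.
- The equilibria $\varphi_\pm$ are exponentially stable.
- From every other equilibrium there is an orbit to $\varphi_+$ and an orbit to $\varphi_-$.

By the maximum principle these connecting orbits lie strictly between $\varphi_-$ and $\varphi_+$. Let $\varphi_*$ have least energy among the equilibria other than $\varphi_\pm$, and put $E_*=E(\varphi_*)-E(\varphi_+)$.

*Step 1.* We locate the stability threshold. Let $\mu_0$ be the lowest Dirichlet eigenvalue of $-m\delta\partial_x^2-\delta^{-1}V''(\varphi_+)$, with normalized eigenfunction $w_0$. We have $V''(\varphi_+)=2-3(1-\varphi_+^2)$. The test function $\sqrt2\sin\pi x$ and (2.1) give
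$$\delta\mu_0\le9\pi^2\delta^2-2+24\delta<0.$$
We show that (a) holds on fine meshes satisfying (5.3) whenever $\mu_2<\mu_0$.

The linearization is $1-\Delta t\,\mathcal H$, where $\mathcal Hz=Az+\delta^{-1}P(V''(I\varphi_+)z)$ is self-adjoint. Every element of $X$ equals $Rw$ for a piecewise linear $w\in H^1_0$. By (3.13) and its FD counterpart,
$$\big((k_*-\mathcal H)Rw,Rw\big)=m\delta\|w_x\|^2-\delta^{-1}\big(V''(I\varphi_+)Rw,Rw\big).$$
Suppose that $\|Rw\|=1$ and that this form stays bounded above. Then $w$ is bounded in $H^1_0$, and a subsequence converges weakly and uniformly to some $w_\infty$. We get $\|w_\infty\|=1$, and the last inner product tends to $\int V''(\varphi_+)w_\infty^2$. Hence
$$\liminf\big(k_*-\max\operatorname{spec}\mathcal H\big)\ge\mu_0>\mu_2,$$
so $\max\operatorname{spec}\mathcal H<2/\Delta t$ on fine meshes.

The same argument with $I$ in place of $R$ bounds $\liminf\min\operatorname{spec}\mathcal H$ from below by the lowest eigenvalue of $-\delta\partial_x^2+\delta^{-1}(3\varphi_+^2-1)$. That eigenvalue is positive, because the smaller operator $-\delta\partial_x^2+\delta^{-1}(\varphi_+^2-1)$ has the positive null function $\varphi_+$. This proves (a). The argument applies equally at the discrete equilibria which converge uniformly to $\varphi_\pm$.

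*Step 2.* We show that $u\ge2E_*$ for all $T$ when $K$ is large. This is the barrier argument of [5]. The uncontrolled time-one map is continuous from $L^2$ to $H^1_0$. So an $L^2$ ball of some radius $\epsilon_0$ around $\varphi_-$ is attracted to $\varphi_-$. Put $K_0=2E_*/\epsilon_0^2$. A path ending outside this ball has terminal cost at least $2E_*$.

Any other path is continuous in $H^1_0$ and joins the disjoint open basins of $\varphi_+$ and $\varphi_-$. It therefore contains a point which is attracted to a third equilibrium. The energy at that point is at least $E(\varphi_*)$, and by (2.2) the running cost is at least $2E_*$.

*Step 3.* We perturb the path which climbs the barrier. Let $\bar y(t)$, $t\in\mathbb R$, be the time reversal of an orbit from $\varphi_*$ to $\varphi_+$. Then $\bar y_t=E'(\bar y)$, and $\bar y\to\varphi_+$ exponentially as $t\to-\infty$. In Steps 3 and 4 the integral in $J_2$ is taken over $\mathbb R$, and $\mu=\mu_0$. Put
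$$\Lambda(t)=-m\delta\partial_x^2-\mu_0-\delta^{-1}V''(\bar y(t)).$$
Let $w$ vanish at $x=0,1$ and have compact support in time. For the pair $(\bar y,\epsilon w)$, (3.11) becomes
$$f=2\bar y_t+3\epsilon^2\delta^{-1}\bar yw^2,\qquad g=\epsilon(w_t+\Lambda w)-\epsilon^3\delta^{-1}\kappa w^3.$$
Since $\Lambda_t=-6\delta^{-1}\bar y\bar y_t$, the cross term in $\frac12\|f\|^2$ is $-\epsilon^2(\Lambda_tw,w)$. An integration by parts in time gives
$$J_2(\bar y,\epsilon w)=2E_*+\epsilon^2Q(w)+O(\epsilon^4),\qquad Q(w)=\int_{\mathbb R}\Big(\frac12\|w_t+\Lambda w\|^2+2(\Lambda w,w_t)\Big)dt.\tag{5.4}$$

*Step 4.* We find $w$ with $Q(w)<0$. Since $|\bar y|<\varphi_+$, the operator $\Lambda(t)$ is positive definite, uniformly on bounded time intervals. The function
$$\eta(t):=\|\Lambda(t)w_0\|=3\delta^{-1}\|(\varphi_+^2-\bar y^2)w_0\|$$
decays exponentially as $t\to-\infty$. Fix $\tau_1$ with $\int_{-\infty}^{\tau_1}\eta\,dt\le1/2$. Then fix $\lambda_0>0$ such that $\Lambda\ge\lambda_0$ on $[\tau_1-1,\tau_1]$.

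For $\tau_0<\tau_1-1$, let $W=w_0$ for $t\le\tau_0$, and let $W_t+\Lambda W=0$ for $t>\tau_0$. This evolution is a contraction, so $\|W\|\le1$. Duhamel's formula gives $\|W-w_0\|\le1/2$ for $t\le\tau_1$. Therefore $\|\Lambda W\|\ge\lambda_0/2$ on $[\tau_1-1,\tau_1]$.

Let $\zeta(t)$ equal $1$ on $[\tau_0,\tau_1]$, vanish outside $[\tau_0-\ell,\tau_1+\ell]$, and be linear in between. Put $w=\zeta W$. For $t<\tau_0$ the integrand of $Q$ is at most $2\big((\zeta')^2+\eta^2\big)$. For $t>\tau_0$ we have $\zeta'\le0$, and the integrand equals
$$\tfrac12(\zeta')^2\|W\|^2+2\zeta\zeta'(\Lambda W,W)-2\zeta^2\|\Lambda W\|^2\le\tfrac12(\zeta')^2-2\zeta^2\|\Lambda W\|^2.$$
Hence
$$Q(w)\le\frac3\ell+2\int_{-\infty}^{\tau_0}\eta^2dt-\frac{\lambda_0^2}2.$$
This is negative when $\ell$ and $-\tau_0$ are large. It stays negative after a slight mollification in time, which makes $w$ smooth.

*Step 5.* By (5.4) we can fix $\epsilon$ and $\beta>0$ such that $|\epsilon w|\le1$ and $J_2(\bar y,\epsilon w)\le2E_*-4\beta$. By continuity in $\mu$ there is $\mu_1<\mu_0$ such that $J_2(\bar y,\epsilon w)\le2E_*-3\beta$ for all $\mu\in[\mu_1,\mu_0]$. Take any $\mu_2\in(\mu_1,\mu_0)$.

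Restrict $(\bar y,\epsilon w)$ to a long time interval containing the support of $w$. Follow it by a long piece of an orbit from $\varphi_*$ to $\varphi_-$, which costs nothing. Join the ends of the pieces to $\varphi_+$, $\varphi_*$ and $\varphi_-$ by smooth convex combinations over unit time intervals. Since the orbits converge to these equilibria, the joints cost less than $\beta$ when the pieces are long enough.

By waiting at $\varphi_-$ we obtain, for every $T$ above some $T_0$, an admissible pair with $J_2\le2E_*-2\beta$ for all $\mu\in[\mu_1,\mu_2]$. Apply Theorem 3.4 along subsequences and use Step 2. On all sufficiently fine meshes satisfying (5.3) this gives
$$\tilde u\le2E_*-\beta\le u-\beta.$$
Finally, enlarge $T_0$ so that $T_0\ge2/(\mu_2-\mu_1)$. Then (5.3) has a solution $N$ for every large $M$. ∎
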